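# On the Existence of Causal Abstractions: A Regularity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the causal graphs on which every model can be abstracted to a small one. Given a model with arbitrarily large finite or continuous state spaces, we seek a coarse-graining that retains prescribed observables, has a number of states bounded independently of the model, and follows a macro-level causal model under intervention up to an error $\varepsilon$. Whether this is always possible depends only on the undirected cycles of the graph. If every cycle has at least three colliders, such an abstraction always exists on the same graph. If the only exceptions are four-cycles formed by two variables and two common children, it always exists but may need hidden confounders. On every other graph, some models with $N$ states per variable have no abstraction with fewer than $(1-4\varepsilon)N$ states. For an arbitrary graph, we give an exact criterion for the arrows along which micro-level detail can be discarded. We also characterize the graphs whose Markov property survives a bounded discretization. No smoothness or parametric assumption is made.

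## 1. Introduction

Most variables in a causal model summarize something far more detailed, such as a diet, an image or the state of a tissue. To reason with such summaries is to assume that they obey a causal model of their own. The theory of causal abstraction explains what this assumption means (Rubenstein et al., 2017; Beckers and Halpern, 2019). It says much less about when suitable summaries exist.

Otsuka and Saigo (2022) raised the existence question and answered it for exact, deterministic transformations. A coarse-graining yields a macro model just when every mechanism is *causally homogeneous*, so that values which are lumped together have the same macro-level effects. This imposes equations on the mechanisms, and a generic model violates them. One may still hope that approximate abstractions are plentiful. Consider the familiar example in which diet affects heart disease through two kinds of cholesterol (Spirtes and Scheines, 2004):

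$$\text{diet}\to\text{LDL}\to\text{disease},\qquad \text{diet}\to\text{HDL}\to\text{disease}.$$

Suppose that the first three variables are described in unlimited detail. Can each be sorted into a bounded number of classes that obey a causal model up to a small error, whatever the mechanisms are?

In this paper we answer this question for every directed acyclic graph (DAG). The only obstructions are undirected cycles with at most two colliders. In their absence, every model has an abstraction whose size does not depend on the size or the mechanisms of the micro system. In their presence, abstraction either creates confounding or, in the worst case, achieves almost no compression, and the graph tells us which. The cholesterol graph is of the last kind. Once LDL and HDL are treated as a single variable, it is of the first.

Section 2 introduces causal models and their coarse-grainings. Section 3 specifies the interventions that an abstraction must respect, and Section 4 relates our question to earlier work. Section 5 states the existence conditions and derives their sufficiency from a regularity theorem that holds on all DAGs. Section 6 proves their necessity. Section 7 treats the corresponding question for observational data, and Section 8 discusses what remains open. The longer proofs are in the appendices.

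## 2. Coarse-Graining of Causal Models

Let $G$ be a DAG on $V=\{1,\dots,n\}$, numbered so that parents precede children. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for the parents and children of $v$, and put $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Distances between distributions are in total variation.

A causal model assigns to each $v$ a nonempty standard Borel space $\mathcal X_v$, a Markov kernel $f_v$ from the values of the parents to $\mathcal X_v$, and a reference distribution $\nu_v$ to be used in interventions. For finite spaces this is a functor $\mathsf{Syn}_G\to\mathsf{Stoch}$ from string diagrams to stochastic matrices (Jacobs et al., 2019), with $\nu_v$ interpreting the intervened state of Otsuka and Saigo (2022). As usual, we realize each variable $X_v$ as a measurable function of its parents and of a noise $\omega_v$, the noises being independent.

Not every variable needs to be simplified. We therefore take $G$ to come with a division of its vertices into *fine* and *coarse* ones, and we fix an integer $m\ge2$. A coarse variable has at most $m$ values, while a fine variable is unrestricted. The abstract describes the case in which all variables are fine.

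We must also say what an abstraction has to retain, since otherwise every variable could be collapsed to a point. So each variable carries a measurable *observable* $\sigma_v$ with at most $m$ values, which is injective if $v$ is coarse. From now on, a *model* includes these observables.

**Definition 1 (coarse-graining).** A coarse-graining of a model consists of, for each $v$,

- a measurable surjection $\tau_v:\mathcal X_v\to\mathcal Y_v$ onto a finite set, such that $\sigma_v$ is a function of $\tau_v$;
- for each $y\in\mathcal Y_v$, a distribution $\beta_v(\cdot\mid y)$ concentrated on the *cell* $\tau_v^{-1}(y)$.

Its *size* is $\max_v|\mathcal Y_v|$. We call $Y_v=\tau_v(X_v)$ the *reading* of $v$.

Intuitively, $\tau_v$ says how a macro value is measured and $\beta_v$ says how it is brought about. For a coarse variable we identify $Y_v$ with $X_v$.

An abstraction may also merge variables, along a graph homomorphism $\phi:G_0\to G$. In that case we first regard each fiber $\phi^{-1}(v)$ as one variable, which gives a model on $G$. Our upper bounds then hold however large $G_0$ is.

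## 3. Intervention

An *experiment* $e$ goes through the variables in a topological order of its choice. It treats each variable in one of three ways, fixed in advance.

- It *leaves* $v$ alone.
- It *cuts* $v$, replacing its mechanism by a draw from any distribution $\rho_v\le m\nu_v$. This distribution may depend on the readings obtained so far.
- It *resets* $v$, which means that it reads $Y_v$ and passes to the children a fresh draw from $\beta_v(\cdot\mid Y_v)$.

We write $P^e$ for the joint law of the readings under $e$. When every variable is left alone, we speak of the *observational* law.

A *macro model* is a system of structural equations on $G$ with value sets $\mathcal Y_v$. It is *unconfounded* if its noises are independent. An experiment acts on it in the evident way. A cut with $\rho_v$ becomes a cut with the image of $\rho_v$ under $\tau_v$. A reset sets a variable to the value it already has, and therefore does nothing (the composition property; Pearl, 2009). We write $Q^e$ for the resulting law.

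**Definition 2 ($\varepsilon$-abstraction).** An $\varepsilon$-abstraction of a model is a coarse-graining together with a macro model such that $P^e$ and $Q^e$ are within $\varepsilon$ for every experiment $e$.

Thus one macro model must predict the joint law of all readings under a continuum of adaptive experiments. In particular, two cuts that look alike at the macro level must have nearly the same outcome. Conditioning on the readings of the cut variables shows that hard macro interventions are predicted correctly on average.

The constant $m$ in the bound $\rho_v\le m\nu_v$ is arbitrary. For a coarse variable with uniform $\nu_v$, the bound is no restriction. For fine variables some bound is needed. If $X_3$ records whether $X_1=X_2$ and point interventions are allowed, then no two values of $X_1$ can be lumped with an error below $1/2$.

## 4. Comparison with Existing Approaches

A deterministic $\Phi$-abstraction in the sense of Otsuka and Saigo (2022) has macro mechanisms $g_v$ that satisfy the naturality condition

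$$\tau_v\circ f_v=g_v\circ\bigotimes_{p\in\mathrm{pa}(v)}\tau_p .$$

It gives an unconfounded $0$-abstraction for any choice of $\beta$. The abstract invariance condition of Xia and Bareinboim (2024) is a similar requirement. Englberger and Dhami (2025) and Lorenz and Tull (2026) extend the categorical account, while Beckers et al. (2019) and Rischel and Weichwald (2021) introduce measures of abstraction error. Definition 2 is a notion of this approximate kind. These works describe the relation between two models, and do not assert that a small macro model exists.

A second line of work starts from a given transformation. Cluster DAGs (Anand et al., 2023) group variables without lumping their values. Xia and Bareinboim (2025) allow lossy maps, at the price of additional dependencies in the macro graph. Zhu et al. (2024) show that aggregation can create confounding. The last two works realize macro interventions by conditional micro distributions, as our $\beta_v$ will do. We ask when the additional dependencies can be removed by a bounded refinement of the map.

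Existence results are available under further assumptions. With a single fine variable, one can group its values by their effects, which is the idea behind propensity scores (Rosenbaum and Rubin, 1983) and causal feature learning (Chalupka et al., 2015). Massidda et al. (2026) study extensions of linear abstractions. For discretization, there are data-driven procedures (Friedman and Goldszmidt, 1996) and error rates under Hölder continuity (Zhou and Zhang, 2026). We know of no earlier characterization of the graphs on which a bound holds for all models.

Our tools come from the regularity method (Szemerédi, 1978). Lemma 12 below is a one-sided form of the strong regularity lemma (Alon et al., 2000; Tao, 2006), obtained as usual by iterating the argument of Frieze and Kannan (1999). The nearest combinatorial result is that vertex partitions suffice for counting *linear* hypergraphs (Kohayakawa et al., 2010). This corresponds to DAGs with one layer of independent fine sources and one layer of coarse sinks. The difficulty in a general DAG is that the fine variables cause one another. Their joint law may then be singular, and it changes with the intervention.

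## 5. Existence Conditions for a Bounded Abstraction

By a *cycle* we mean a simple cycle of the undirected graph underlying $G$. A vertex of a cycle is a *collider* if both of its arrows on the cycle point to it, a *fork* if both point away, and a *mediator* otherwise. Colliders and mediators are the *heads* of the cycle. Colliders and forks alternate around a cycle, and its last vertex in the numbering is a collider.

**Definition 3 (critical cycle).** A cycle is *critical* if it has at most two colliders and all its forks and mediators are fine. A *square* is a cycle of the form $s\to u\leftarrow t\to v\leftarrow s$.

A critical cycle is a square exactly when it has no mediator. Our main result is the following trichotomy. Here and below, $N=2^d$ for an arbitrary $d\ge1$.

**Theorem 4.**

1. *If $G$ has no critical cycle, then for all $m$ and $\varepsilon>0$ there is a number $K=K(G,m,\varepsilon)$ such that every model on $G$ has an unconfounded $\varepsilon$-abstraction of size at most $K$.*
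2. *If $G$ has critical cycles and all of them are squares, the same holds with confounding allowed.*
3. *If some critical cycle is not a square, there is a model with $m=2$ and at most $N$ values per variable all of whose $\varepsilon$-abstractions have size at least $(1-4\varepsilon)N$.*

*Moreover, in cases 2 and 3 there is a model with $m=2$ and at most $2N$ values per variable all of whose unconfounded $\frac1{16}$-abstractions have size at least $N/4$. This last bound uses only the observational law and a single cut.*

Case 1 includes every polytree and every DAG with only one fine variable. It also includes three fine causes with a separate common effect for each pair, since that cycle has three colliders. Two fine causes with two common coarse effects fall under case 2. A fine treatment and an outcome with a fine common cause fall under case 3. So does the cholesterol graph, unless one of its first three variables is coarse.

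We derive the positive parts from a result that holds on every DAG. It concerns an operation that makes some arrows carry macro information only.

**Definition 5 (scramble).** Let $p$ be fine and let $C\subseteq\mathrm{ch}(p)$ be nonempty. The *scramble* $(p,C)$ makes one fresh draw from $\beta_p(\cdot\mid Y_p)$ and gives it to all children in $C$ in place of $X_p$. It is *safe* if no critical cycle contains exactly one of the arrows from $p$ to $C$. A *scheme* is a set of safe scrambles in which the sets $C$ belonging to the same $p$ are disjoint.

We write $P^{e,\mathcal C}$ for the law of the readings when the scrambles of a scheme $\mathcal C$ are applied, with independent randomness, during the experiment $e$.

**Theorem 6 (regularity for causal models).** *For every $G$, $m$ and $\varepsilon>0$ there is a $K$ such that every model on $G$ has a coarse-graining of size at most $K$ with the following property: $P^{e,\mathcal C}$ and $P^e$ are within $\varepsilon$ for every scheme $\mathcal C$ and every experiment $e$ without resets. The coarse-graining can be chosen to have this property also for the submodel on each initial segment $\{1,\dots,j\}$, with safety judged in the induced subgraph.*

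*Proof.* This is proved in Appendix A. ∎

Proposition 9 will show that the conclusion fails for every unsafe scramble. Safety is therefore the exact criterion for discarding micro-level detail.

*Proof of Theorem 4, parts 1 and 2.* Take the coarse-graining of Theorem 6 for $\varepsilon/2$. Let $e$ be an experiment and let $e_0$ be the same experiment with its resets omitted. Resetting a coarse or childless variable has no effect. Resetting any other $p$ is the scramble $(p,\mathrm{ch}(p))$, which is safe because no critical cycle has a mediator. Hence $P^e$ is within $\varepsilon/2$ of $P^{e_0}$.

For each fine $p$, consider the equivalence relation on $\mathrm{ch}(p)$ generated by having a second fine parent in common. A critical square that contains an arrow out of $p$ contains two, and they end in the same class. So the pairs $(p,C)$, with $C$ a class, form a scheme $\mathcal C$.

Let $H_{p,C}$ consist of one independent draw from $\beta_p(\cdot\mid y)$ for each $y\in\mathcal Y_p$. The scramble $(p,C)$ can be carried out by selecting the entry $Y_p$ of $H_{p,C}$. Under $\mathcal C$, each $Y_v$ is then a function of the readings of its parents, of $\omega_v$, and of those $H_{p,C}$ with $v\in C$. These functions define a macro model with $Q^e=P^{e_0,\mathcal C}$, which is within $\varepsilon/2$ of $P^{e_0}$. This proves part 2.

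In case 1 all classes are singletons, so no two variables share a noise. The macro model is then unconfounded, with mechanisms $g_v=\tau_v\circ f_v\circ\bigotimes_{p\in\mathrm{pa}(v)}\beta_p$. ∎

The bound $K$ is given by an explicit recursion and is very large. To some extent this is unavoidable.

**Proposition 7.** *Let $G$ be $1\to3\leftarrow2$, with $1$ and $2$ fine. For $h\ge8$, $m=4h$ and $\varepsilon=1/(6h\cdot16^h)$, some model has no $\varepsilon$-abstraction of size less than a tower of exponentials of height $\Omega(h)$.*

*Proof.* This is proved in Appendix C. ∎

Much less is needed if one only compares the laws of the observables $\sigma_v(X_v)$, under non-adaptive experiments. For fixed $G$ and $m$, size $2^{O(1/\varepsilon^2)}$ then suffices in Theorem 6, and hence in parts 1 and 2 of Theorem 4 (see the end of Appendix A).

## 6. Necessity of the Conditions

A critical cycle can carry information in the relation between two variables, where no small reading of each will detect it. Our examples use the function $\chi(x,x')=(-1)^{x\cdot x'}$ on $\mathbb F_2^d\times\mathbb F_2^d$ and the following standard estimates (cf. Chor and Goldreich, 1988).

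**Lemma 8.** *Let $x,x'$ be independent and uniform on $\mathbb F_2^d$, and let $a$ be obtained from $x$ by a stochastic matrix with at most $\ell$ outputs. Then $x$ can be guessed from $a$ with probability at most $\ell/N$, and $\chi(x,x')$ can be guessed from $(a,x')$ with probability at most $\frac12+\frac12\sqrt{\ell/N}$.*

*Proof.* Write $\alpha_a(x)\in[0,1]$ for the entries of the matrix, omitting outputs of probability zero. A guessing rule $\beta$ finds $x$ with probability $N^{-1}\sum_{a,x}\alpha_a(x)\beta(x\mid a)\le\ell/N$.

For the second claim, put $\hat\alpha_a(x')=\mathbb E_x[\alpha_a(x)\chi(x,x')]$. Then $\mathbb E[\chi\mid a,x']=\hat\alpha_a(x')/\mathbb E\alpha_a$. By Parseval's identity, the mean square of this quantity is $N^{-1}\sum_a\mathbb E\alpha_a^2/\mathbb E\alpha_a\le\ell/N$. The best guess succeeds with probability $\frac12+\frac12\mathbb E\,|\mathbb E[\chi\mid a,x']|$, and the Cauchy–Schwarz inequality gives the bound. ∎

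Each model below is built on a critical cycle. Unless we say otherwise, variables off the cycle have a single value and arrows off the cycle are ignored. The colliders take values $\pm1$ and are their own observables. All other observables are constant, and each $\nu_v$ is uniform.

**Proposition 9.** *If $(p,C)$ is unsafe, there is a model with $m=2$ and at most $N$ values per variable in which, for every coarse-graining of size $k$, this scramble changes the observational law by at least $\frac12(1-k/N)$.*

*Proof.* Take a critical cycle with exactly one arrow from $p$ to $C$. Its forks draw independent uniform elements of $\mathbb F_2^d$, and each mediator copies its parent on the cycle. If there is one collider, it reports whether its two inputs are equal. If there are two, each outputs $\chi$ of its inputs. Let $E$ be the event that equality is reported, or that the two outputs agree, respectively. Then $E$ has probability one.

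The value $x$ held by $p$ travels from its fork along two directed paths. The scramble replaces it by some $\tilde x$ at the end of exactly one of them. By Lemma 8, $\tilde x=x$ with probability at most $k/N$. Given $\tilde x\ne x$, the event $E$ has probability $0$ with one collider. It has probability $1/2$ with two, since the other fork is uniform and independent of $(x,\tilde x)$. ∎

*Proof of Theorem 4, part 3.* Let $p$ be a mediator of a critical cycle. Then $(p,\mathrm{ch}(p))$ is unsafe, and this scramble is the reset of $p$. Any macro model makes the same prediction with and without the reset. Proposition 9 therefore gives $\frac12(1-k/N)\le2\varepsilon$. ∎

For the remaining claim, we hide a sign $\kappa\in\{\pm1\}$ in a critical cycle. Let $v$ be the last vertex of the cycle, and let $u$ be a head of one of the following two types. In both, $x$ and $x'$ are independent and uniform, and $s=\kappa\chi(x,x')$.

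- **Type I.** The cycle has one collider and $u$ is a mediator. The fork draws $x$. The vertex $u$ draws $x'$ and takes the value $(x',s)$. The other mediators copy, and $v$ outputs $s\chi(x,x')=\kappa$. Put $T=\mathrm{pa}(v)$.
- **Type II.** The vertex $u$ is a second collider. The forks draw $x$ and $x'$, and the mediators copy. The vertex $u$ outputs $s$, and $v$ outputs $\chi(x,x')$. Put $T=\mathrm{pa}(v)\cup\{u\}$.

In both types $\kappa$ can be recovered from $(Y_T,Y_v)$, as $Y_v$ or as $Y_uY_v$. It cannot be recovered from $Y_T$ alone. Indeed, let $\kappa$ be uniform, so that $s$ is independent of $(x,x')$. Let $a$ be the joint reading of the members of $T$ that hold $x$, and suppose it has at most $\ell$ values. Then $Y_T$ is a function of $(a,x',s)$, and a guess of $\kappa$ is a guess of $\chi(x,x')=s\kappa$. By Lemma 8,

$$\kappa\text{ can be guessed from }Y_T\text{ with probability at most }\tfrac12+\tfrac12\sqrt{\ell/N}. \tag{1}$$

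Equivalently, the laws of $Y_T$ given $\kappa=1$ and given $\kappa=-1$ are within $\sqrt{\ell/N}$.

*Proof of the last claim of Theorem 4.* Take a shortest critical cycle. No chord leads from a fork or mediator to $v$, because such a chord would split the cycle into two shorter critical cycles. Build a model of type I or II with $\kappa=1$. Exactly one member of $T$ holds $x$, so for a coarse-graining of size $k$ we may take $\ell=k$.

Cutting $u$ with the uniform distribution amounts to making $\kappa$ uniform. By (1), this moves the law of $Y_T$ by at most $\frac12\sqrt{k/N}$. It also lowers the probability that the recovered sign is $1$ from $1$ to $1/2$.

In an unconfounded macro model, $Y_v$ is generated from $Y_T$ by the same kernel with and without the cut, since $T$ contains $\mathrm{pa}(v)$ and precedes $v$. So the macro law of $(Y_T,Y_v)$ moves no further than that of $Y_T$. For an $\varepsilon$-abstraction this gives

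$$\tfrac12-2\varepsilon\le2\varepsilon+\tfrac12\sqrt{k/N}.$$

Taking $\varepsilon=1/16$ yields $k\ge N/4$. ∎

Since Lemma 8 allows stochastic matrices, these lower bounds persist if the forks and mediators are read through stochastic transformations.

## 7. Preservation of the Markov Property

Even in case 3, Theorem 6 constrains the macro level. Define the *blocks* of $G$ as the classes of the equivalence relation on $V$ generated by being heads of a common critical cycle. For a block $D$, let $\mathrm{pa}(D)$ be the set of its parents outside $D$. Let $q_D(y_D\mid y_{\mathrm{pa}(D)})$ be the law of the readings of $D$ when its mechanisms are run on independent draws from $\beta_p(\cdot\mid y_p)$, one for each $p\in\mathrm{pa}(D)$.

For the coarse-graining of Theorem 6, the observational law of the readings is within $\varepsilon$ of

$$\prod_D q_D(y_D\mid y_{\mathrm{pa}(D)}). \tag{2}$$

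To see this, let $p\in\mathrm{pa}(D)$ be fine. If a critical cycle contains an arrow from $p$ into $D$, then all its heads lie in $D$. So $p$ is a fork of that cycle and sends two of its arrows into $D$. The pairs $(p,\mathrm{ch}(p)\cap D)$ therefore form a scheme. Under this scheme, induction along the numbering shows that $Y=y$ holds exactly when every block $D$, fed from the cells $y_{\mathrm{pa}(D)}$, produces $y_D$. These events are independent, which gives (2).

The same argument applies under non-adaptive cuts, which alter only the factors of the blocks that are cut. Thus the blocks play the role of the confounded components of Tian and Pearl (2002).

The factorization lets us settle a question that involves no interventions: when can a Bayesian network be discretized without losing its conditional independences? Call a critical cycle with last vertex $v$ *shielded* if $\mathrm{fa}(u)\subseteq\mathrm{pa}(v)$ for each of its other heads $u$.

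**Theorem 10.** *The following are equivalent.*

1. *Every critical cycle of $G$ is shielded.*
2. *For all $m$ and $\varepsilon>0$ there is a $K$ such that every model on $G$ has a coarse-graining of size at most $K$ whose observational law is within $\varepsilon$ of a distribution that factorizes according to $G$.*

*Proof.* This is proved in Appendix B. ∎

The cycle of the cholesterol graph is not shielded, as diet is not a parent of disease. So on this graph even the observational Markov property can fail for all bounded discretizations.

## 8. Discussion

Exact abstraction requires a coincidence among the parameters of a model. We have shown that approximate abstraction requires no such coincidence when the graph has no critical cycle. Critical squares can force hidden confounding, and any other critical cycle can prevent abstraction altogether. The three cases can be told apart in polynomial time. Case 1 holds when all scrambles $(p,\{c\})$ are safe, case 3 holds when some $(p,\mathrm{ch}(p))$ is unsafe, and Lemma 11 reduces safety to reachability.

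The result also shows what is gained by merging variables along a graph homomorphism. Information that passes through a single variable can be captured by a bounded refinement of its reading. Information that is split between two routes may escape every such refinement. Merging the routes, as with LDL and HDL, can therefore be what makes a macro description possible.

Our theorems concern all models on a graph, and a particular model in case 3 may well have a small abstraction. Two questions remain open. Our upper bound on $K$ is far above the lower bound of Proposition 7, and we do not know the true rate. Also, when some critical cycle is unshielded, (2) identifies conditional independences that survive coarse-graining, but we do not have a complete list of them.

## Appendix A. Proof of Theorem 6

We need one graphical and one analytic lemma. Given a scramble $(p,C)$, let $G'$ be obtained from $G$ by deleting the arrows from $p$ to $C$ and all arrows out of coarse variables. Write $\mathrm{an}$ and $\mathrm{de}$ for ancestors and descendants in $G'$, each including the starting set. Put

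$$A=\mathrm{an}(p),\qquad U=\mathrm{de}(A),\qquad W=\mathrm{de}(C).$$

**Lemma 11.** *The scramble $(p,C)$ is safe if and only if $\mathrm{an}(U)\cap\mathrm{an}(W)=\emptyset$.*

*Proof.* The two sets meet exactly when $G'$ has a walk from some $c\in C$ to $p$ that consists of five possibly empty directed segments. These go forward into $W$, backward to a common ancestor, forward into $U$, backward into $A$, and forward to $p$. Writing $F$ and $B$ for forward and backward steps, such a walk has the pattern $F^*B^*F^*B^*F^*$.

Given such a walk, erase its loops to obtain a path from $c$ to $p$. The pattern is inherited by subsequences, and it is also preserved when we prefix the step $p\to c$. This step closes a cycle on which $p$ is not a collider. Every collider of the cycle is thus an occurrence of $FB$, and there are at most two. All its arrows leave fine variables, so the cycle is critical. It has exactly one arrow from $p$ to $C$, so $(p,C)$ is unsafe.

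Conversely, take a critical cycle with exactly one such arrow $p\to c$. Deleting this arrow leaves a path in $G'$ from $c$ to $p$ with the stated pattern. ∎

Let $(\mathcal X,\mu)$ and $\Omega$ be probability spaces. For a function $b$ on $\mathcal X\times\Omega$ and a finite partition $\pi$ of $\mathcal X$, let $b^\pi$ be the result of averaging $b$ over the cells of $\pi$ in its first argument.

**Lemma 12.** *For positive integers $t,k$, a number $\delta>0$ and a function $\Psi$ from positive integers to positive integers, there is an $M=M(t,k,\delta,\Psi)$ with the following property. Let $b_i:\mathcal X\times\Omega_i\to[0,1]$ be at most $t$ measurable functions, and let $\pi_0$ be a partition of $\mathcal X$ into at most $k$ cells. Then there are an integer $l\in[k,M]$, a refinement $\tau$ of $\pi_0$ with at most $l$ cells, and decompositions $b_i-b_i^\tau=b_i^{\rm sm}+b_i^{\rm un}$ such that*

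$$\|b_i^{\rm sm}\|_2\le\delta,\qquad \big|\mathbb E[a(x)\,c(\eta)\,b_i^{\rm un}(x,\eta)]\big|\le\frac{\|a\|_\infty\|c\|_\infty}{\Psi(l)}$$

*for all bounded measurable functions $a$ on $\mathcal X$ and $c$ on $\Omega_i$.*

*Proof.* The energy $\sum_i\|b_i^\pi\|_2^2$ of a partition lies in $[0,t]$. Refining $\pi$ to $\pi'$ increases it by $\sum_i\|b_i^{\pi'}-b_i^\pi\|_2^2$.

Call $\pi$ *$\theta$-uniform* if $|\mathbb E[a\,c\,(b_i-b_i^\pi)]|\le\theta$ for all $i$ and all $|a|,|c|\le1$. If this fails, it fails with $a$ equal to the sign of $\mathbb E_\eta[c\,(b_i-b_i^\pi)]$, taken in $\{\pm1\}$. Split each cell according to $a$, obtaining $\pi'$. Then

$$\theta<\big|\mathbb E[a\,c\,(b_i^{\pi'}-b_i^\pi)]\big|\le\|b_i^{\pi'}-b_i^\pi\|_2,$$

so the energy rises by more than $\theta^2$. Hence every partition has a $\theta$-uniform refinement with at most $2^{t/\theta^2}$ times as many cells.

Put $k_0=k$ and $k_{j+1}=k_j2^{t\Psi(k_j)^2}$. Choose $\pi_{j+1}$ to be a $1/\Psi(k_j)$-uniform refinement of $\pi_j$ with at most $k_{j+1}$ cells. For some $j<J=\lceil t/\delta^2\rceil$, the energy rises by at most $\delta^2$ from $\pi_j$ to $\pi_{j+1}$. Take $\tau=\pi_j$, $l=k_j$ and $M=k_J$, with $b_i^{\rm sm}=b_i^{\pi_{j+1}}-b_i^{\pi_j}$ and $b_i^{\rm un}=b_i-b_i^{\pi_{j+1}}$. ∎

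We now prove the theorem. Put $R=(2m)^n$, $\Lambda=Rm^n$ and $\gamma=\varepsilon/n^2$.

**Clamped systems.** Let $S\subseteq V$, let $\mathcal C$ be a scheme, and let $z$ be a joint value of the coarse variables. The *clamped system* $(S,\mathcal C,z)$ is the model with three changes:

- each $v\in S$ is drawn from $\nu_v$;
- the scrambles in $\mathcal C$ are applied, the randomness of those at $v$ being included in $\omega_v$;
- each arrow out of a coarse variable $u$ carries $z_u$, whatever value $u$ takes.

Let $e$ be an experiment without resets that cuts the set $S$. Let $y\in\mathcal Y=\prod_v\mathcal Y_v$ have coarse part $z$. For $v\in S$, let $r_v^y\le m$ be the density, with respect to $\nu_v$, of the distribution that $e$ uses at $v$ when the earlier readings agree with $y$. Then

$$P^{e,\mathcal C}(y)=\mathbb E\Big[\prod_{v\in V}\mathbf 1\{Y_v=y_v\}\prod_{v\in S}r_v^y(X_v)\Big], \tag{3}$$

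with the expectation taken in the clamped system $(S,\mathcal C,z)$. Indeed, generate the variables in the order used by $e$. As long as the readings agree with $y$, the clamped values are the true ones and the cuts have densities $r_v^y$.

Let $\mu_p$ be the average of the laws of $X_p$ in the systems $(S,\emptyset,z)$. There are at most $R$ such systems, so each of these laws is at most $R\mu_p$. Note that $\mu_p$ does not depend on the coarse-graining. Once $\tau_p$ is chosen, we let $\beta_p(\cdot\mid y_p)$ be $\mu_p$ conditioned on the cell, or a point mass in the cell if the cell is null.

**Choice of the partitions.** We treat $p=n,n-1,\dots,1$ in turn, keeping a bound $k$ on the numbers of cells chosen so far. Initially $k=m$. For a coarse $p$ there is nothing to choose.

For a fine $p$ we form a list of functions. It has one entry for every $S$ and $z$, every scheme $\mathcal C$ of scrambles at vertices after $p$, every safe $(p,C)$, and every joint reading $y_W$ of the corresponding set $W$. The entry is

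$$b(x,\eta)=\mathbf 1\{Y_W=y_W\text{ in }(S,\mathcal C,z)\text{ when the arrows from }p\text{ to }C\text{ carry }x\},$$

where $x\in\mathcal X_p$ and $\eta=(\omega_v)_{v\in\mathrm{an}(W)}$. All of $W$ comes after $p$, so $b$ depends only on choices already made. We append the analogous functions for each initial segment that contains $p$. The list has at most $t=t_0k^n$ entries, where $t_0$ depends only on $G$ and $m$.

Apply Lemma 12 to this list, the measure $\mu_p$ and the partition given by $\sigma_p$, with

$$\delta=\frac{\gamma}{\Lambda t},\qquad \Psi(l)=\Big\lceil\frac{\Lambda\,K_{p-1}(l)^n}{\gamma}\Big\rceil .$$

This yields $\tau_p$ and a number $l_p\ge k$, and we continue with $l_p$ in place of $k$.

The functions $K_p$ are defined beforehand, by recursion on $p$ and without reference to the model. We set $K_0(k)=k$, and $K_p=K_{p-1}$ if $p$ is coarse. If $p$ is fine, then with $t$, $\delta$ and $\Psi$ as above,

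$$K_p(k)=\max\{K_{p-1}(l):k\le l\le M(t,k,\delta,\Psi)\}.$$

By induction on $p$, if stage $p$ is entered with the bound $k$, then the final size is at most $K_p(k)$. So the size is at most $K=K_n(m)$. Moreover, for every fine $p$,

$$|\mathcal Y|\le K_{p-1}(l_p)^n. \tag{4}$$

**The effect of one scramble.** Fix $e$ and a scheme, and switch its scrambles on one at a time, in decreasing order of $p$. There are at most $n^2$ steps, so it suffices to show that each moves the law of the readings by at most $\gamma$.

Consider the step that adds $(p,C)$, and use (3) with the scrambles that are already active. None of these is at a vertex before $p$, so the law of $X_p$ in the clamped system is at most $R\mu_p$.

By Lemma 11, the noises split into three independent groups: $\xi=(\omega_v)_{v\in A}$, $\eta=(\omega_v)_{v\in\mathrm{an}(W)}$, and the remainder $\zeta$. The variable $X_p$ is a function of $\xi$. The factors in (3) fall into three groups as well.

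- The factors of vertices in $U$ depend neither on $\eta$ nor on the value sent from $p$ to $C$, because $\mathrm{an}(U)$ is disjoint from $\mathrm{an}(W)$. Call their product $a_y(\xi,\zeta)$.
- The factors of vertices outside $U\cup W$ depend neither on $\xi$ nor on that value. The same holds for the densities $r_v^y(X_v)$ with $v\in S\cap W$, since such an $X_v$ is a function of $\omega_v$. Call the product of all these $c_y(\zeta,\eta)$.
- The indicators of vertices in $W$ have product $b(X_p,\eta)$, where $b$ is an entry of the list at $p$. Other scrambles at $p$ do not affect it, since $p\notin\mathrm{an}(W)$. The entry depends on $y$ only through $(z,y_W)$.

Adding the scramble and averaging over its fresh draw replaces $b$ by $b^{\tau_p}$ and leaves $a_y$ and $c_y$ unchanged. So the probability of $y$ decreases by

$$\mathbb E\big[a_y(\xi,\zeta)\,c_y(\zeta,\eta)\,(b^{\rm sm}+b^{\rm un})(X_p,\eta)\big].$$

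We bound the two contributions in absolute value, summed over $y$.

For $b^{\rm sm}$, fix $(z,y_W)$ and sum over the other coordinates of $y$. The indicators in $a_yc_y$ then describe disjoint events, so $\sum a_yc_y\le m^n$. Since $X_p$ is independent of $\eta$, we have $\mathbb E|b^{\rm sm}(X_p,\eta)|\le R\delta$. There are at most $t$ pairs $(z,y_W)$, so the total is at most $t\Lambda\delta=\gamma$.

For $b^{\rm un}$, fix $y$ and $\zeta$. Let $a(x)$ be $\mathbb E_\xi[a_y(\xi,\zeta)\mid X_p=x]$ multiplied by the density of the law of $X_p$ with respect to $\mu_p$. Let $c(\eta)=c_y(\zeta,\eta)$. Then $\|a\|_\infty\|c\|_\infty\le\Lambda$, and Lemma 12 bounds the contribution of $y$ by $\Lambda/\Psi(l_p)$. By (4), the sum over $y$ is at most $\gamma$.

The law of the readings thus moves by at most $2\gamma$ in $\ell^1$, that is, by at most $\gamma$ in total variation. The argument for an initial segment is identical, using the appended entries of the lists. ∎

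**Remark.** Suppose that only the observables are compared and that $e$ is not adaptive. Replace the readings by the observables in (3) and in the definition of $b$. The lists then have length at most $t_0m^n$, and there are at most $m^n$ outcomes $y$. It suffices to take each $\tau_p$ to be $\gamma/(\Lambda m^n)$-uniform, with $b^{\rm sm}=0$. The first half of the proof of Lemma 12 then gives size $2^{O(1/\varepsilon^2)}$.

## Appendix B. Proof of Theorem 10

**Sufficiency.** Suppose that every critical cycle is shielded, and take the coarse-graining of Theorem 6 for $\varepsilon/(2n)$. Fix $v$, work in the subgraph on $\{1,\dots,v\}$, and put

$$\Delta=\{v\}\cup\{u<v:\mathrm{fa}(u)\subseteq\mathrm{pa}(v)\}.$$

We claim that if one head $u$ of a critical cycle lies in $\Delta$, then all its heads do. Let $w$ be the last vertex of the cycle. If $w=v$, the claim is the shielding condition, so suppose $w<v$.

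We first show that $w\in\Delta$. This is clear if $u=w$. Otherwise $\mathrm{fa}(u)\subseteq\mathrm{pa}(w)\cap\mathrm{pa}(v)$. Now $\mathrm{fa}(u)$ contains two fine variables: $u$ and its parent on the cycle if $u$ is a mediator, and its two parents on the cycle if $u$ is a collider. They form a critical square with $w$ and $v$, and its shielding gives $w\in\Delta$. Every other head $u'$ of the original cycle then satisfies $\mathrm{fa}(u')\subseteq\mathrm{pa}(w)\subseteq\mathrm{pa}(v)$, which proves the claim.

The block $D$ of $v$ in the subgraph is therefore contained in $\Delta$, so that $D\cup\mathrm{pa}(D)\subseteq\mathrm{fa}(v)$. In the product (2) for the subgraph, only $q_D$ involves $y_v$. Hence, under that product, the conditional law of $Y_v$ given the earlier readings is a kernel $g_v(y_v\mid y_{\mathrm{pa}(v)})$.

Let $P_v$ be the observational law of $(Y_1,\dots,Y_v)$. It is within $\varepsilon/(2n)$ of the product, and $P_{v-1}$ is as close to the corresponding marginal. So $P_v$ is within $\varepsilon/n$ of $P_{v-1}\cdot g_v$. By induction, $P_n$ is within $\varepsilon$ of $\prod_vg_v$.

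**Necessity.** Take an unshielded critical cycle with last vertex $v$, and a head $u\neq v$ with $\mathrm{fa}(u)\not\subseteq\mathrm{pa}(v)$. We may assume that $u$ is of type I or II in the sense of Section 6. For otherwise $u$ is a mediator of a cycle with a second collider $u'$. If $\mathrm{fa}(u')\not\subseteq\mathrm{pa}(v)$, we replace $u$ by $u'$. If $\mathrm{fa}(u')\subseteq\mathrm{pa}(v)$, consider the arc from $u'$ to $v$ that contains $u$, and let $p$ be the neighbor of $u'$ on it. The arc contains both $u$ and a fork. Removing $u'$ and adding the arrow $p\to v$ therefore gives a critical cycle, with $v$ as its only collider and $u$ as a mediator.

Choose $w\in\mathrm{fa}(u)\setminus\mathrm{pa}(v)$, and suppose first that we are not in type II with $w=u$. Let $w$ draw a uniform sign $\kappa$, which is its observable. If $w$ is on the cycle, it is fine, and it stores $\kappa$ as an extra coordinate that is not copied onward. The mechanism of $u$ uses $\kappa$ as in Section 6. Since $w\notin T$, the bound (1) holds with $\ell=k^n$ for every coarse-graining of size $k$.

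In the remaining case, use the type II model with $\kappa=1$, so that $Y_u=Y_v=\chi(x,x')$, and redefine $T=\mathrm{pa}(v)$. By Lemma 8, the same bound holds for guessing $Y_u$ from $Y_T$.

In either case, there is a sign, determined by the readings before $v$, that can be recovered with certainty from $(Y_T,Y_v)$. From $Y_T$ alone, it can be guessed with probability at most $\frac12+\frac12\sqrt{k^n/N}$.

Suppose that the observational law is within $\varepsilon$ of a distribution that factorizes according to $G$, with kernel $g_v$ at $v$. Then $P_v$ is within $2\varepsilon$ of $P_{v-1}\cdot g_v$. Under the latter law, the recovery rule is a randomized guess based on $Y_T$. Hence

$$1-2\varepsilon\le\tfrac12+\tfrac12\sqrt{k^n/N}.$$

For $\varepsilon=1/8$ this gives $k^n\ge N/4$. Since $N$ is arbitrary, no bound $K$ exists. ∎

## Appendix C. Proof of Proposition 7

The construction adapts the idea of nested partitions from Gowers (1997). Garbe and Hladký (2024) showed that nearly uniform degrees alone can force tower-type growth, and adaptive cuts test a condition of that kind.

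Let $C_0$ have 32 elements. Choose successively sets $C_r\subseteq\{0,1\}^{C_{r-1}}$ whose distinct members differ in at least a quarter of their coordinates. By Hoeffding's inequality, a greedy choice achieves $|C_r|\ge\exp(|C_{r-1}|/8)$. Thus $|C_h|$ is a tower of height $\Omega(h)$.

Let $X_1=(u_0,\dots,u_h)$ and $X_2=(w_0,\dots,w_h)$ be independent and uniform on $\prod_{r=0}^hC_r$. Their observables are $u_0$ and $w_0$, and all reference distributions are uniform. The third variable picks $r\in\{1,\dots,h\}$ uniformly and takes the value

$$X_3=\big(r,\;u_r(w_{r-1}),\;w_r(u_{r-1})\big).$$

It has $4h$ values and is its own observable.

Fix an $\varepsilon$-abstraction and an index $r$. Suppose that $w_{r-1}$ can be guessed from $Y_2$, by a rule $\hat w$, with error probability at most $\theta$. We show that $u_r$ can then be guessed from $Y_1$ with error probability at most $16\theta+32h\varepsilon$.

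Put $\lambda(x,y)=\mathbb E[u_r(w_{r-1})\mid X_1=x,\,Y_2=y]$. Let a bar denote averaging over the cell of $x$, and let $s$ be the sign of $\lambda-\bar\lambda$. Consider the experiment that first reads $Y_2$ and then cuts variable 1 with the density

$$1+\tfrac12(s-\bar s)(x,Y_2)\in[0,2].$$

This density gives each cell its uniform mass, so the experiment has the same macro counterpart as the uniform cut. The probabilities that $X_3$ begins with $(r,1)$ in the two experiments therefore differ by at most $2\varepsilon$. The difference equals

$$\frac{\mathbb E[\lambda\,(s-\bar s)]}{2h}=\frac{\mathbb E|\lambda-\bar\lambda|}{2h},$$

so $\mathbb E|\lambda-\bar\lambda|\le4h\varepsilon$.

Both $u_r(w_{r-1})$ and its conditional expectation $\lambda$ are within $\theta$ of $u_r(\hat w)$ in mean. Hence

$$\mathbb E\,|\bar\lambda-u_r(w_{r-1})|\le2\theta+4h\varepsilon .$$

Average $\bar\lambda$ over $Y_2$ given $w_{r-1}$. As $X_1$ and $X_2$ are independent, this gives a function on $C_{r-1}$, determined by $Y_1$, whose expected normalized $\ell^1$ distance from $u_r$ is at most $2\theta+4h\varepsilon$. The member of $C_r$ nearest to this function is $u_r$ unless that distance is at least $1/8$. Markov's inequality gives the claimed error.

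The same argument applies with the two variables exchanged. The error is zero for $r=0$, so $u_h$ can be guessed from $Y_1$ with error at most $32h\varepsilon\cdot16^h/15\le1/2$. Since $u_h$ is uniform on $C_h$, this requires $|\mathcal Y_1|\ge|C_h|/2$. ∎
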